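# Optimal nonlinear classification of neural manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-dependent gating extends manifold capacity beyond linear readouts, but its theory has treated the contexts as given. We optimize over them, and more generally over all readouts that evaluate $n$ linear neurons per input, with no limit on contexts, depth or total parameters. For independent random convex manifolds with small linear capacity $\alpha_0$, the answer is governed by $\kappa=n\alpha_0$. For large $n$, the best gated linear readout has capacity $\kappa/(1-\sqrt\kappa)^2$. An output threshold doubles this value, and no other architecture does better. These statements are asymptotically exact for every convex shape of bounded radius as $\kappa\to0$, and for all $\kappa<1$ at small radius. Elsewhere below $\kappa=1$ they hold up to a factor depending only on the radius. For $\kappa>1$ the capacity becomes exponential in $1/\alpha_0$. At small radius, principal components are optimal context vectors.

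## I. Introduction

Manifold capacity counts how many randomly labeled neural manifolds, per input dimension, a readout can classify without error. For a linear readout it is a known function of the manifold geometry [2,3], and it is used to measure how far a representation is untangled [4]. It is least informative for strongly entangled representations, such as those in the early layers of deep networks.

For this reason Mignacco, Chou and Chung [1] studied a nonlinear readout in which $K$ context vectors route each input to one of many linear decision neurons. They computed its capacity for given contexts by the replica method. For random points, this capacity can grow in proportion to the number of contexts.

### A. Motivation

A capacity computed for given contexts depends on that choice as well as on the representation. Ref. [1] finds numerically that principal components make better context vectors than random directions, and leaves the optimization of contexts open. Behind this lies a more basic question. How many manifolds can the best nonlinear readout classify, and does gating reach that limit?

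Some resource must be limited, since disjoint manifolds can always be classified. We limit only the number of linear neurons that read any one input. For points this is no restriction, because one generic projection distinguishes them all. Conditional computation is indeed known to memorize points cheaply [5,6]. Manifolds turn out to behave very differently.

The closest earlier results concern projections that are the same for all inputs. Refs. [3,7,8] determine when a random projection keeps convex sets apart. Montanari and Zhou [9] bound how far an optimized projection of Gaussian points can be from Gaussian, exactly for one direction and up to a constant for several. Refs. [10,11] bound the width of feedforward networks that robustly memorize worst-case data. To our knowledge, the manifold capacity of optimized, input-dependent projections has not been determined.

### B. Main contributions

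We prove an upper bound valid for every architecture and show that context-dependent gating attains it. Let $\alpha_0$ be the linear capacity and $n$ the number of neurons that read each input. For $1\ll n\ll1/\alpha_0$ and bounded radius, the asymptotic capacities are as follows.

| Readout | Capacity |
|---|---|
| Random context vectors, best gating function | $\alpha_0$ |
| Best feedforward network (small radius) | $n\alpha_0/2$ |
| Optimized contexts | $n\alpha_0$ |
| Optimized contexts with an output threshold | $2n\alpha_0$ |
| Best readout of any kind | $2n\alpha_0$ |

The capacity for entangled manifolds is therefore set by the number of active neurons, however many contexts are available. We also locate a sharp transition at $n=1/\alpha_0$, beyond which the capacity is exponentially large.

## II. Theoretical framework

### A. The model

We use the model of [1,2] with uncorrelated manifolds. Let $\mathcal S\subset\mathbb R^D$ be compact and convex, with $0\in\mathcal S$. Define

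$$R=\max_{s\in\mathcal S}|s|,\qquad \rho=\sqrt{1+R^2},\qquad \mathcal T=\{(1,s):s\in\mathcal S\}.$$

The manifolds are $\mathcal M^\mu=U^\mu\mathcal T\subset\mathbb R^N$, for $\mu=1,\dots,P$. The matrices $U^\mu=[u_0^\mu,\dots,u_D^\mu]$ have independent standard Gaussian entries, and $u_0^\mu$ is the center of $\mathcal M^\mu$. The labels $y^\mu=\pm1$ are uniform and independent of each other and of the manifolds.

A readout succeeds if it outputs $y^\mu$ at every point of every $\mathcal M^\mu$. We consider two classes. In both, the whole readout may be chosen after seeing the manifolds and labels.

**Gated readouts.** As in [1], the output is the sign of

$$f(x)=w_{c(x)}\cdot x,\qquad c(x)=\chi(r_1\cdot x,\dots,r_K\cdot x). \tag{1}$$

The gating function $\chi$ is any map from $\mathbb R^K$ to a finite set of contexts. The value $f(x)=0$ counts as an error. Each input is read by $n=K+1$ neurons.

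**General readouts.** The readout observes $v_1\cdot x,\dots,v_n\cdot x$ in turn. Each vector $v_i$ is an arbitrary function of the earlier observations, and the output is an arbitrary function of all $n$ observations.

The second class contains the first. It also contains networks of any depth with $n$ first-layer neurons, linear decision trees of depth $n$, and mixtures of experts whose routers and selected experts together apply $n$ neurons to the input.

### B. Manifold capacity

Let $P=\lfloor\alpha N\rfloor$ and $N\to\infty$, with $\mathcal S$ and $n$ fixed. We write "whp" for "with probability tending to one". A capacity is at least $a$ if a successful readout exists whp for every $\alpha<a$. It is at most $a$ if whp none exists for every $\alpha>a$. The capacities of the two classes are denoted $\alpha_{\rm gate}(n)$ and $\alpha_{\rm all}(n)$.

The linear capacity is $\alpha_0=1/\delta$, where [2,3]

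$$\delta=\mathbb E\,\psi(h)_+^2,\qquad \psi(h)=\max_{t\in\mathcal T}\frac{h\cdot t}{|t|},\qquad h\sim\mathcal N(0,I_{D+1}).$$

The *entangled limit* is any sequence of shapes and values of $n$ with $\delta\to\infty$ and $R$ bounded. It is taken after $N\to\infty$. The symbols $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to this limit, while $o_N(\cdot)$ refers to $N\to\infty$. Set

$$\kappa=n\alpha_0,\qquad F(\kappa)=\frac{\kappa}{(1-\sqrt\kappa)^2}.$$

**Theorem 1.**

*(i) For every shape and every $n<\delta-1$,*

$$\alpha_{\rm gate}(n)\le F\Big(\frac n{\delta-1}\Big),\qquad \alpha_{\rm all}(n)\le2F\Big(\frac n{\delta-1}\Big).$$

*(ii) In the entangled limit with $n\to\infty$ and $\limsup\kappa<1$, both $\alpha_{\rm gate}(n)$ and $\frac12\alpha_{\rm all}(n)$ are at least*

$$(1-o(1))\max\Big\{\kappa,\ \frac{F(\kappa)}{(1+R^2)^2}\Big\}.$$

*The bound on $\alpha_{\rm all}$ is achieved by $\operatorname{sign}(f(x)-\tau)$, with $f$ as in Eq. (1) and a constant $\tau$. In particular, if also $\kappa\to0$ or $R\to0$, then*

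$$\alpha_{\rm gate}(n)\sim\frac{n\alpha_0}{(1-\sqrt{n\alpha_0})^2},\qquad \alpha_{\rm all}(n)\sim\frac{2n\alpha_0}{(1-\sqrt{n\alpha_0})^2}. \tag{2}$$

*(iii) In the entangled limit with $n$ fixed, $\alpha_{\rm gate}(n)\ge(1-o(1))\,n\alpha_0/(1+R^2)$. If also $R\to0$, then $\alpha_{\rm gate}(n)\sim n\alpha_0$.*

The case $R\to0$ is the small-radius, high-dimension regime of [2]. There, part (iii) says that each optimized context vector adds one linear capacity, starting from the first.

For every bounded radius, parts (i) and (ii) show that the limiting capacity diverges like $(1-\kappa)^{-2}$ as $\kappa\uparrow1$. To describe what happens beyond this point, let

$$p_k=p_k(\mathcal S)=\mathbb P(0\in H\mathcal T),$$

where $H$ is a $k\times(D+1)$ standard Gaussian matrix, and let $p_0=1$. This is the probability that a fixed subspace of codimension $k$ meets a given manifold.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that, for every shape and every $n\ge2$,*

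$$\frac{c_1}{\rho^2\,p_{n-2}\,[\delta+\ln(5/p_{n-2})]}\le\alpha_{\rm gate}(n)\le\alpha_{\rm all}(n)\le\frac{C_1n}{p_n}\ln\frac{2\rho D}{p_n}. \tag{3}$$

*A bound whose $p_k$ vanishes is read as $+\infty$. In the entangled limit with $\liminf\kappa>1$,*

$$\ln\alpha_{\rm gate}(n)\ge\Big(\frac12-o(1)\Big)\frac{(\sqrt\kappa-1)^2}{\alpha_0}. \tag{4}$$

The proofs are in the appendices. The upper bounds rest on the fact that every readout is constant on some subspace of codimension at most $n$. This subspace must avoid an entire class, and we bound how many manifolds any such subspace can avoid.

The lower bounds require more, since the readout must work at every value of the context fields $r_k\cdot x$. We show that, at essentially the same load, the context vectors can be chosen so that every context meets very few manifolds. One decision neuron per context then suffices. All our constructions use a nearest-prototype rule on the context fields, and their number of contexts does not depend on $N$.

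## III. Examples

### A. Spherical manifolds

Let $\mathcal S$ be the ball of radius $R$, and set $q=R^2/(1+R^2)$. Then $\delta\sim qD$, so the transition occurs at $n\sim qD$.

The kernel of $H$ meets $\mathcal T$ exactly when the projection of $(1,0,\dots,0)$ on the row space of $H$ has squared length at most $q$. Hence, for $n\le D$,

$$p_n=\mathbb P\Big[\mathrm{Beta}\Big(\frac n2,\frac{D+1-n}2\Big)\le q\Big].$$

Fix $R$ and let $n/D\to x\in(q,1)$. Eq. (3) and Laplace's method give the same exponent for both capacities:

$$\frac{\ln\alpha}{D}\longrightarrow\frac12\Big[x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}\Big].$$

For $n<D$ these results also hold for hollow spheres. Indeed, an affine subspace of positive dimension that meets a ball also meets its boundary.

### B. Random context vectors

**Proposition 3.** *Suppose the context vectors are independent of the data and $K<\delta-2$. Even with an optimized gating function, the capacity of Eq. (1) is at most $(\sqrt{\delta-1-K}-1)^{-2}$.*

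Below the transition this bound is asymptotically $\alpha_0/(1-\kappa)$. For $1\ll n\ll\delta$, random contexts therefore give no leading-order gain, whereas optimized contexts multiply the capacity by $n$.

### C. Principal components as context vectors

**Proposition 4.** *Take the context vectors to be the top $K$ left singular vectors of the matrix of centers. Under the assumptions of Theorem 1(ii), a suitable gating function gives capacity at least*

$$(1-o(1))\Big[\sqrt{1+(1+R^2)(\kappa^{-1}-1)}-1\Big]^{-2}. \tag{5}$$

As $R\to0$ this matches Eq. (2). Principal components are then optimal, although they do not use the labels. They spread the projected centers by a factor $1+\alpha^{-1/2}$, an effect noted in [9], and leave the distribution of the projected axes unchanged. This is equivalent to shrinking every manifold by that factor.

### D. Feedforward networks

Let $\alpha_{\rm ff}(n)$ be the capacity of general readouts whose vectors $v_1,\dots,v_n$ are the same for all inputs. The decoder remains arbitrary.

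**Proposition 5.** *In the entangled limit with $R\to0$, $n\to\infty$ and $\limsup\kappa<2$, we have $\alpha_{\rm ff}(n)\le(1+o(1))F(\kappa/2)$. If $\kappa\to0$, then $\alpha_{\rm ff}(n)\sim n\alpha_0/2$.*

At small radius, selecting neurons according to the input therefore gains a factor of four when $\kappa\to0$. It gains an exponential factor when $1<\kappa<2$.

## IV. Discussion

In the regimes of Eq. (2), the gated readout of [1] with an output threshold is optimal among all readouts with as many active neurons. Further levels of routing add nothing at leading order. The linear capacity also acquires a nonlinear meaning: $1/\alpha_0$ is the number of active neurons at which the capacity becomes exponential.

Ref. [1] suggests finding informative latent directions by maximizing capacity. Our manifolds share no latent directions, yet optimization gains a factor $n$ over random contexts. Eq. (2) thus gives a baseline against which such gains can be judged.

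Several questions remain open. When $R$ and $\kappa<1$ both stay away from zero, our bounds differ by a factor of up to $(1+R^2)^2$. At fixed $n$ we obtain the exact constant only for gated readouts at small radius. We have not treated correlations between manifolds. Finally, the results use the requirement that whole manifolds be classified. They apply to convex hulls of point clouds, but not to the finite clouds themselves.

## Appendix A: Gaussian estimates

"Gaussian" means having independent standard normal entries, and $\|\cdot\|$ is the operator norm. We write

$$\sigma_\beta=1+\beta^{-1/2},\qquad \hat{\mathcal T}=\{t/|t|:t\in\mathcal T\},\qquad U^\mu=[u_0^\mu,\tilde U^\mu],\qquad h=(h_0,\tilde h).$$

We use three standard facts.

**(G1) Concentration [16].** An $L$-Lipschitz function of a Gaussian vector has variance at most $L^2$. It exceeds its mean by $u\ge0$ with probability at most $e^{-u^2/2L^2}$.

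**(G2) Extreme values [7,13,16].** For a $k\times d$ Gaussian matrix $A$ and compact $T\subset\mathbb R^d$,

$$\mathbb E\max_T|At|\le\mathbb E\max_Th\cdot t+\sqrt k\max_T|t|.$$

If $T$ consists of unit vectors, then also $\mathbb E\min_T|At|\ge\sqrt{k-1}-\mathbb E\max_Th\cdot t$.

Consider an $N\times P$ Gaussian matrix with $P/N\to\beta$. Whp any fixed number of its largest singular values equal $\sqrt P(\sigma_\beta+o_N(1))$, the lower estimate coming from the Marchenko–Pastur law. If $\beta<1$, the smallest is at least $\sqrt N(1-\sqrt\beta-o_N(1))$.

**(G3) Gordon's comparison for independent blocks [13–15].** Let $A_j$, $g_j$, $h_j$, $\zeta_j$ be independent Gaussian matrices, vectors and scalars of matching sizes. Let $v=(v_j)$ and $t=(t_j)$ range over compact sets, and let $\varphi$ be continuous. Define

$$X=\sum_j\big(v_j^\top A_jt_j+\zeta_j|v_j||t_j|\big)+\varphi(t),$$

$$Y=\sum_j\big(|t_j|\,g_j\cdot v_j+|v_j|\,h_j\cdot t_j\big)+\varphi(t).$$

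Then $\mathbb P(\min_v\max_tX<a)\le\mathbb P(\min_v\max_tY<a)$ for every $a$. The same holds with $\min_t\max_v$.

We record some consequences. The function $\psi$ is 1-Lipschitz and satisfies $\psi(h)\ge h_0$. Put $\bar\psi=\mathbb E\psi\ge0$ and $\ell=\mathbb E\max_{\mathcal S}\tilde h\cdot s$. By (G1) and $1\le|t|\le\rho$ on $\mathcal T$,

$$\delta-1\le\bar\psi^2\le\delta,\qquad \bar\psi-1\le\ell\le\rho\sqrt\delta. \tag{A1}$$

Applying (G1) and (G2) to $\min_{\hat{\mathcal T}}|Ht|$ gives Gordon's escape bound

$$p_k\le\exp\Big[-\tfrac12\big(\sqrt{k-1}-\bar\psi\big)_+^2\Big]\qquad(k\ge1). \tag{A2}$$

Finally, let $e_0=(1,0,\dots,0)$ and $m(a)=\mathbb E\,\psi(h+ae_0)_+^2$. For $a,u\ge0$,

$$m(a)\le(\sqrt\delta+a)^2,\qquad m\big(-\rho(\sqrt\delta+u)\big)\le2e^{-u^2/2}. \tag{A3}$$

The first bound follows from the Lipschitz property. For the second, use $\psi(h-ae_0)\le\psi(h)-a/\rho$, then (G1) and $\int_0^\infty2xe^{-(u+x)^2/2}dx\le2e^{-u^2/2}$.

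## Appendix B: Derivation of the upper bounds

### 1. Reduction to a subspace

We use the zero-observation argument of information-based complexity [12]. Run a general readout on the input $0$, and let $L$ be the common kernel of the $n$ vectors it selects. By induction on the observations, every $x\in L$ produces the same vectors, the same observations and the same output. If the readout succeeds, $L$ misses every manifold of one of the two classes.

For a gated readout, $f$ vanishes on $L$. Success then forces $L$ to miss all the manifolds.

### 2. Below the transition

**Lemma 6.** *If $\bar\psi>\sqrt n\,\sigma_\beta$, then whp every subspace of codimension at most $n$ meets one of $P=\lfloor\beta N\rfloor$ manifolds.*

*Proof.* Suppose $L$ misses them all. By separation, there are unit vectors $v_\mu\in L^\perp$ with $v_\mu\cdot x<0$ on $\mathcal M^\mu$.

Apply (G3) with one block $A_\mu=U^\mu$ per manifold and $\varphi=0$. Let $t$ range over $\hat{\mathcal T}^P$. Let $v$ range over the compact set of $P$-tuples of unit vectors whose span $E$ has dimension at most $n$. The existence of $L$ implies

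$$\min_v\max_tX<\sum_\mu\zeta_\mu,$$

and the right side is $o_N(P)$ whp.

Let $G=[g_1,\dots,g_P]$, and let $\Pi_E$ be the projection on $E$. Whp, uniformly in $v$,

$$\sum_\mu|g_\mu\cdot v_\mu|\le\sqrt P\,\|\Pi_EG\|_F\le\sqrt{Pn}\,\|G\|=P\big(\sqrt n\,\sigma_\beta+o_N(1)\big). \tag{B1}$$

By the law of large numbers, $\min_v\max_tY\ge P(\bar\psi-\sqrt n\,\sigma_\beta-o_N(1))$ whp. By (G3), $\min_v\max_tX$ is then whp at least a positive constant times $P$. So whp no such $L$ exists. ∎

*Proof of Theorem 1(i).* By (A1), the hypothesis of Lemma 6 holds when $\beta>F(n/(\delta-1))$. For gated readouts, apply the lemma to all the manifolds. For general readouts with $\alpha>2\beta$, each class whp contains at least $\beta N$ manifolds. Condition on the labels and apply the lemma within each class. ∎

*Proof of Proposition 3.* Condition on the context vectors and let $E_0$ be their span. Now $L^\perp$ lies in a space $E=E_0+\mathbb Rw$, so we restrict the tuples $v$ to such spaces. Whp, uniformly in $w$,

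$$\|\Pi_EG\|_F^2\le\|\Pi_{E_0}G\|_F^2+\|G\|^2\le P\big(K+\sigma_\alpha^2+o_N(1)\big).$$

Using this in (B1) rules out success when $\delta-1>K+\sigma_\alpha^2$. ∎

### 3. The upper bound in Theorem 2

Assume $p=p_n>0$, which forces $n\le D$. Let $P=\lfloor\beta N\rfloor$ and set

$$r=\frac p{2n^{3/2}},\qquad \xi=\frac{r\sqrt p}{9\rho\sqrt{D+1}}.$$

For an $N\times n$ matrix $W$ with orthonormal columns, call $\mu$ *deep* if $W^\top\mathcal M^\mu$ contains the ball of radius $r$ about $0$.

For fixed $W$, write $W^\top\mathcal M^\mu=g-Q$, with $g$ Gaussian and $Q$ an independent convex set. Then $\mathbb P(g\in Q)=p$. The index $\mu$ is deep if $Q$ contains all $2n$ points $g\pm r\sqrt n\,e_i$.

Consider the event that $g\in Q$ but a specified one of these points is not in $Q$. Given $Q$ and the other coordinates of $g$, convexity confines $g_i$ to an interval of length at most $r\sqrt n$. The event thus has probability at most $r\sqrt{n/2\pi}$. Hence $\mu$ is deep with probability at least $p-rn^{3/2}=p/2$. By Chernoff's bound, at least $pP/4$ indices are deep, except with probability $e^{-pP/16}$.

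The set of matrices $W$ has a $\xi$-net in Frobenius norm with at most $(3\sqrt n/\xi)^{nN}$ elements. Suppose that

$$\beta>\frac{16n}p\ln\frac{3\sqrt n}\xi.$$

Then whp every net point has at least $pP/4$ deep indices. Also, whp $\|[U^1,\dots,U^P]\|^2\le9P(D+1)$. For any $W$ and its nearest net point $W'$,

$$\sum_\mu\|(W-W')^\top U^\mu\|_F^2\le9\xi^2P(D+1)=\frac{pP}9\,\frac{r^2}{\rho^2}.$$

So some index $\mu$ that is deep for $W'$ has $\|(W-W')^\top U^\mu\|\le r/\rho$. The support function of $W^\top\mathcal M^\mu$ is then nonnegative, and $0\in W^\top\mathcal M^\mu$.

Thus whp every subspace of codimension at most $n$ meets a manifold. Applying this to each class and using $n\le D$ gives the upper bound in Eq. (3). ∎

## Appendix C: Construction of the decision neurons

The next lemma trains several neurons jointly. Its case $J=K=1$ is the usual derivation of linear capacity from Gordon's inequality (compare [17]).

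**Lemma 7.** *Let $\theta_1,\dots,\theta_J\in\mathbb R^K$ be unit vectors with $\sum_j\theta_j\theta_j^\top=(J/K)I$. Fix a partition of the manifolds into groups $I_1,\dots,I_J$, signs $\varepsilon_\mu$, real margins $a_\mu$, and $\epsilon\in(0,1)$. Suppose that*

$$\sum_{\mu\in I_j}m(a_\mu)\le(1-\epsilon)\frac{KN}J\qquad\text{for all }j.$$

*For $N\ge N_0$, with probability at least $1-e^{-bN}$, there is an $N\times K$ matrix $W$ with $\|W\|\le1$ and*

$$\varepsilon_\mu\,\theta_j\cdot W^\top x\ge a_\mu\qquad\text{for all }j,\ \mu\in I_j,\ x\in\mathcal M^\mu.$$

*Here $b>0$ and $N_0$ depend only on $\epsilon,J,K$.*

*Proof.* Let $\lambda=\sqrt{KN/J}$. For each group, define the Gaussian matrix $A_j=[\varepsilon_\mu U^\mu]_{\mu\in I_j}$, the closed convex cone $\mathcal C_j=(\mathbb R_+\mathcal T)^{I_j}$, and the vector $\mathbf a_j=(a_\mu e_0)_{\mu\in I_j}$.

Apply (G3) with $v_j=W\theta_j$, where $W^\top W=I$. Take $t_j\in\mathcal C_j$ with $\sum_j|t_j|=1$, and $\varphi(t)=-\sum_j\mathbf a_j\cdot t_j$. The following estimates fail only with exponentially small probability.

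First, let $q_1,\dots,q_J$ be the Gram–Schmidt orthonormalization of $g_1,\dots,g_J$, and put

$$W_*=\sqrt{K/J}\,\sum_iq_i\theta_i^\top.$$

Then $W_*^\top W_*=I$. The product $g_j\cdot q_i$ is zero for $i>j$, standard normal for $i<j$, and a chi variable with $N-j+1$ degrees of freedom for $i=j$. Hence $g_j\cdot W_*\theta_j\ge(1-\epsilon/8)\lambda$ for all $j$.

Second, let $Z_j=\max\{(\mathbf a_j-h_j)\cdot t:t\in\mathcal C_j,\ |t|\le1\}$. This is a 1-Lipschitz function of $h_j$, and $\mathbb EZ_j^2=\sum_{\mu\in I_j}m(a_\mu)$. Hence $Z_j\le(1-3\epsilon/8)\lambda$ for all $j$.

These estimates give $\min_t\max_vY\ge\epsilon\lambda/4$. By (G3) the same holds for $X$. Also $|\zeta_j|\le\epsilon\lambda/4$ for all $j$. By homogeneity,

$$\max_{\|W\|\le1}\sum_j\big[(W\theta_j)^\top A_jt_j-\mathbf a_j\cdot t_j\big]\ge0\qquad\text{for all }t\in\textstyle\prod_j\mathcal C_j.$$

Restrict $t$ to the compact convex set $\sum_j|t_j|\le1$. The minimax theorem gives one $W$ for which the sum is nonnegative for all $t$. Taking $t$ supported on a single manifold proves the claim. ∎

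For a small absolute constant $c_0$, fixed in the next proof, define

$$\Lambda=\delta+\ln(3+2\beta),\qquad \eta_\beta=\frac{c_0}{\rho^2\Lambda}.$$

**Lemma 8.** *Let $P\le2\beta N$, $\eta=\eta_\beta$ and $\tau=\frac92\rho\sqrt\Lambda$. Whp the following hold.*

*(a) For every set $A$ of at most $\eta N$ indices, there is a vector $v_A$ with $v_A\cdot x>\tau$ on the manifolds in $A$ and $v_A\cdot x<\tau$ on all the others.*

*(b) For every $|v|\le1$, at most $\eta N/2$ indices satisfy $\psi((U^\mu)^\top v)>\sqrt\delta+3\eta^{-1/2}$.*

*Proof.* Take $c_0\le1/e$. Then $\eta\le c_0$ and $\eta\ln(1+2\beta)\le c_0$. The number of sets of size at most $\eta N$ is therefore at most

$$\big[e(1+2\beta/\eta)\big]^{\eta N}\le\exp\big[N(2c_0+c_0\ln(1/c_0))\big]. \tag{C1}$$

For (a), fix $A$ and use Lemma 7 with $J=K=1$. Require $v\cdot x\ge5\rho\sqrt\Lambda$ on the manifolds in $A$, and $-v\cdot x\ge-4\rho\sqrt\Lambda$ on the others. By (A3), for small $c_0$,

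$$\sum_\mu m(a_\mu)\le36\rho^2\Lambda|A|+2Pe^{-9\Lambda/2}\le\Big(36c_0+\frac2{27}\Big)N\le\frac N2.$$

The failure probability is at most $e^{-bN}$, with $b$ absolute.

For (b), fix a set $A$ of size $k=\lceil\eta N/2\rceil$. By (G2), the variable $\max_{|v|\le1}\sum_{\mu\in A}\psi((U^\mu)^\top v)$ has mean at most $k\sqrt\delta+\sqrt{kN}$. It is $\sqrt k$-Lipschitz. Except with probability $e^{-N/2}$, it is therefore at most

$$k\sqrt\delta+2\sqrt{kN}\le k\big(\sqrt\delta+3\eta^{-1/2}\big).$$

Choose $c_0$ small enough that both failure probabilities survive the union bound (C1). ∎

Since (a) holds for all sets at once, it applies to contexts that depend on the data.

**Lemma 9.** *Suppose that, for $\lfloor\beta N\rfloor$ manifolds, there are whp $K$ context vectors and a gating function such that every context meets at most $\eta_\beta N$ manifolds. Then $\alpha_{\rm gate}(K+1)\ge\beta$. Moreover, gated readouts with an output threshold have capacity at least $2\beta$.*

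*Proof.* Let $A_+$ and $A_-$ index the positive and negative manifolds that meet context $c$. By Lemma 8(a), the neuron $w_c=v_{A_+}-v_{A_-}$ classifies them correctly.

For the second claim, let $\alpha<2\beta$. Whp there are at most $\lfloor\beta N\rfloor$ positive manifolds. Build the contexts from these alone, adding independent dummy manifolds if needed. In context $c$, output $\operatorname{sign}(v_{A_+}\cdot x-\tau)$. This is correct on the positive manifolds that meet $c$, and on all negative manifolds. ∎

## Appendix D: Construction of the contexts

In the first two constructions, the context vectors are the columns of a matrix $W$, and $z=W^\top x$. The contexts are the points of a finite $\xi$-net $\Omega$ of the unit sphere in $\mathbb R^K$. The gating function is

$$\chi(z)=\arg\max_{c\in\Omega}c\cdot z,$$

with ties broken arbitrarily. If $z\ne0$ lies in context $c$, then $\big|z/|z|-c\big|\le\xi$.

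### 1. General shapes

We prove the bound $(1-o(1))\kappa$ in Theorem 1(ii). Fix $\epsilon\in(0,1)$ and set

$$\beta=\frac{(1-\epsilon)K}{(1+\epsilon)^2\delta},\qquad \eta=\eta_\beta,\qquad Z=2\rho\big(\sqrt\delta+3\eta^{-1/2}\big),\qquad \xi=\frac{\epsilon\sqrt\delta}{2Z}.$$

In the entangled limit $1/\eta=O(\delta)$. So $\xi\le1/4$ is bounded away from zero.

Let $\theta_j$ run over the $J=2^K$ vectors with entries $\pm K^{-1/2}$. Split the $\lfloor\beta N\rfloor$ manifolds into $J$ groups whose sizes differ by at most one. Lemma 7 and (A3) give, whp, a matrix with $\|W\|\le1$ such that

$$\theta_j\cdot W^\top x\ge\epsilon\sqrt\delta\qquad\text{on every manifold of group }j.$$

Fix a context $c$. Suppose it contains a point $x$ of a manifold $\mu$ in group $j$. Then $z\ne0$, and there are two cases.

- If $|z|\le Z$, then $\theta_j\cdot z/|z|\ge2\xi$, so $\theta_j\cdot c\ge\xi$. By Hoeffding's inequality, this holds for at most a fraction $e^{-K\xi^2/2}$ of the groups.
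- If $|z|>Z$, then $(Wc)\cdot x>Z/2$, so $\psi((U^\mu)^\top Wc)>Z/(2\rho)$. By Lemma 8(b), this holds for at most $\eta N/2$ manifolds.

Every context thus meets at most $(\beta N+J)e^{-K\xi^2/2}+\eta N/2$ manifolds. Since $\beta/\eta=O(K)$ and $K\to\infty$, we eventually have $\beta e^{-K\xi^2/2}<\eta/2$. Lemma 9 then applies. Letting $\epsilon\to0$ proves the bound. ∎

### 2. Principal components

Let $P=\lfloor\beta N\rfloor$ and $\sigma=\sigma_\beta$. Let $W$ contain the top $K$ left singular vectors of $U_0=[u_0^1,\dots,u_0^P]$, with independent random signs. We claim that Lemma 9 applies whenever

$$\beta\,p_{K-1}(\mathcal S/\sigma_\beta)<\eta_\beta. \tag{D1}$$

This condition remains true if $\beta$ is decreased.

By rotation invariance, the corresponding right singular vectors can be represented as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $P\times K$ Gaussian matrix with rows $\Gamma_\mu$. By (G2),

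$$W^\top u_0^\mu=(\sigma I+o_N(1))\,\Gamma_\mu,$$

with an error matrix common to all $\mu$. The matrices $W^\top\tilde U^\mu$ are independent Gaussian matrices, independent of the centers. So the empirical distribution of the $W^\top U^\mu$ converges weakly, in probability, to the law of $H_\sigma=[\sigma g,\tilde H]$, with $g$ and $\tilde H$ Gaussian.

If manifold $\mu$ meets context $c$, then $W^\top U^\mu$ belongs to the closed set

$$E_{c,\xi}=\big\{H:\ c\cdot Ht\ge(1-\xi)|Ht|\ \text{for some }t\in\mathcal T\big\}.$$

Whp the fraction of such $\mu$ is at most $\mathbb P(H_\sigma\in E_{c,\xi})+o_N(1)$, simultaneously for the finitely many $c\in\Omega$.

This probability does not depend on $c$. As $\xi\downarrow0$, compactness of $\mathcal T$ shows that it decreases to the probability that $H_\sigma\mathcal T$ meets the closed ray through $c$. Projecting on $c^\perp$ bounds the latter by $p_{K-1}(\mathcal S/\sigma)$. A sufficiently small $\xi$ proves the claim.

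*Proof of Proposition 4 and the rest of Theorem 1(ii).* For $s\in\mathcal S$ and $\sigma\ge1$,

$$\frac{\sigma h_0+\tilde h\cdot s}{\sqrt{\sigma^2+|s|^2}}\le\psi(h)_+\sqrt{\frac{1+|s|^2}{\sigma^2+|s|^2}}+|h_0|\le\frac{\rho\,\psi(h)_+}{\sqrt{\sigma^2+R^2}}+|h_0|.$$

Fix $\epsilon>0$ and choose $\beta=(\sigma-1)^{-2}$, where

$$\sigma^2=1+\rho^2\Big(\frac{1+\epsilon}\kappa-1\Big).$$

The value of $\bar\psi$ for the shape $\mathcal S/\sigma$ is then at most $\sqrt{n/(1+\epsilon)}+1$. By (A2), $p_{K-1}(\mathcal S/\sigma)$ is exponentially small in $n$. Also $\beta\le F(\kappa)=O(\kappa)$, so $\beta/\eta_\beta=O(n)$. Hence (D1) eventually holds, and letting $\epsilon\to0$ gives Eq. (5).

Concavity gives $\sqrt{1+\rho^2x}-1\le\rho^2(\sqrt{1+x}-1)$ for $x\ge0$. So Eq. (5) is at least $(1-o(1))\rho^{-4}F(\kappa)$. Lemma 9 gives twice this value with a threshold. ∎

*Proof of the lower bounds in Theorem 2.* Let $p=p_{n-2}(\mathcal S)$. Since $\mathcal S/\sigma\subset\mathcal S$, condition (D1) follows from $\beta p<\eta_\beta$. If $p=0$, this holds for every $\beta$. Otherwise it holds for

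$$\beta=\frac{c_0}{2\rho^2p\,[\delta+\ln(5/p)]},$$

because $3+2\beta\le5/p$. This expression decreases with $p$, so (A1) and (A2) give Eq. (4). ∎

### 3. Special case: a fixed number of context vectors

We prove Theorem 1(iii). Fix $n$ and $\epsilon\in(0,1/4)$, and let

$$\alpha=\frac{(1-2\epsilon)^3\,n}{\rho^2\delta}.$$

**A simplex inequality.** Let $\pi_1,\dots,\pi_n$ be the projections of the standard basis of $\mathbb R^n$ on $(1,\dots,1)^\perp\cong\mathbb R^K$. Then $\sum_j\pi_j\pi_j^\top=I_K$, and $|\pi_i-\pi_j|^2=2$ for $i\ne j$. Define

$$\lambda_j(z)=\sqrt{(1-|z-\pi_j|^2)_+}.$$

The squared distances from $z$ to any $k$ of the $\pi_j$ sum to at least $k-1$, which is their sum at the centroid. Therefore

$$\sum_j\lambda_j(z)^2\le1\qquad\text{for every }z. \tag{D2}$$

**The readout.** Split the manifolds evenly into $n$ groups. The contexts are the points of a finite $(\epsilon/2)$-net of the ball of radius $2$ in $\mathbb R^K$, and $\chi$ selects a nearest one. Reserve $\lfloor\epsilon N\rfloor$ input coordinates for a later correction. For now, restrict all vectors to the other coordinates.

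For each context $c$, let $B_c$ be the $P\times n$ matrix whose row $\mu$, for $\mu$ in group $j$, is $(\pi_j,\,y^\mu\lambda_j(c))$. Define

$$V_c=[W,w_c]=U_0(U_0^\top U_0)^{-1}B_c.$$

Then $U_0^\top V_c=B_c$, and $W$ does not depend on $c$.

Whp the labels in each group sum to $o_N(P)$. Together with (D2), this gives $\|B_c\|^2\le(1+o_N(1))P/n$. Since $\alpha\to0$, (G2) shows that for large $\delta$, whp,

$$\|V_c\|\le\frac{1-2\epsilon}{\rho\sqrt\delta}.$$

**Most manifolds are classified.** Fix $c$. Using only the centers and labels, choose a matrix $O_c$ with $n$ orthonormal columns whose range contains that of $V_c$. Set

$$d_\mu=\frac{1-2\epsilon}{\rho\sqrt\delta}\max_{s\in\mathcal S}|O_c^\top\tilde U^\mu s|.$$

The $d_\mu$ are i.i.d., with a law that does not depend on $N$. By (G1), (G2) and (A1), their mean is at most $1-2\epsilon+o(1)$ and their variance is at most $1/\delta$. Hence

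$$\mathbb E\big[(1+d_\mu)^2\,\mathbf 1_{d_\mu>1-\epsilon}\big]=o(1). \tag{D3}$$

Let $x\in\mathcal M^\mu$ lie in context $c$, with $\mu$ in group $j$. Then

$$W^\top x=\pi_j+\Delta,\qquad y^\mu w_c\cdot x=\lambda_j(c)+\Delta',\qquad |\Delta|^2+\Delta'^2\le d_\mu^2.$$

If $d_\mu\le1-\epsilon$, then $|W^\top x|\le2$, so $|c-\pi_j|\le|\Delta|+\epsilon/2$. Moreover,

$$(|\Delta|+\epsilon/2)^2+(|\Delta'|+\epsilon/2)^2\le\big(1-\epsilon+\epsilon/\sqrt2\big)^2\le1.$$

Thus $\lambda_j(c)\ge|\Delta'|+\epsilon/2$, and $y^\mu w_c\cdot x\ge\epsilon/2$. For the remaining manifolds, $y^\mu w_c\cdot x\ge-d_\mu$.

**Correcting the rest.** Condition on everything used so far, and let $\nu=\epsilon/(8\rho\sqrt\delta)$. Apply Lemma 7 on the reserved coordinates, with $J=K=1$, signs $y^\mu$ and margins

$$a_\mu=\begin{cases}-2\rho\sqrt\delta,&d_\mu\le1-\epsilon,\\ (1+d_\mu)/\nu,&d_\mu>1-\epsilon.\end{cases}$$

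By (A3), (D3) and the law of large numbers, whp $\sum_\mu m(a_\mu)\le P\cdot o(\delta)=o(1)N$. So for large $\delta$ the lemma provides a vector $v_c$.

In context $c$, the neuron $(w_c,\nu v_c)$ has margin at least $\epsilon/4$ on manifolds of the first kind and at least $1$ on the others. There are finitely many contexts, so all succeed whp. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix E: Capacity of feedforward networks

We prove Proposition 5.

**Upper bound.** Let $W$ have $n$ orthonormal columns whose span contains the readout's vectors. The set $W^\top\mathcal M^\mu$ contains the ball with center $b_\mu=W^\top u_0^\mu$ and radius

$$\varrho_\mu=\min_{|\theta|=1}\max_{s\in\mathcal S}(W\theta)^\top\tilde U^\mu s\ge0.$$

Success requires $\varrho_\mu+\varrho_{\mu'}\le|b_\mu-b_{\mu'}|$ whenever the two labels differ.

Within each class, repeat the comparison in Lemma 6 with $\tilde U^\mu$ and $\mathcal S$ in place of $U^\mu$ and $\hat{\mathcal T}$. The terms $\zeta_\mu|s_\mu|$ total at most $R\sum_\mu|\zeta_\mu|$. The terms involving $g_\mu$ are bounded by $R$ times (B1). Since $\sigma_{\alpha/2}\le\sqrt2\,\sigma_\alpha$, whp, for all $W$, the average of $\varrho_\mu$ in each class is at least

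$$\ell-R-R\sqrt{2n}\,\sigma_\alpha-o_N(1).$$

Next, $\sum_\mu|b_\mu|^2\le n\|U_0\|^2$, and the mean center of each class has squared norm $2/\alpha+o_N(1)$. The average of $|b_\mu-b_{\mu'}|^2$ over oppositely labeled pairs is therefore at most $2(n+2)\sigma_\alpha^2+o_N(1)$. So whp no readout succeeds unless

$$2\big(\ell-R-R\sqrt{2n}\,\sigma_\alpha\big)\le\sqrt{2(n+2)}\,\sigma_\alpha.$$

By (A1), with $R\to0$ and $n\to\infty$, this forces $\sigma_\alpha\ge(1-o(1))\sqrt{2/\kappa}$. Equivalently, $\alpha\le(1+o(1))F(\kappa/2)$.

**Lower bound.** Fix $\epsilon\in(0,1)$ and let

$$\alpha=\frac{2(1-\epsilon)\kappa}{[1+\rho(1+2\epsilon)]^2}.$$

Split the positive manifolds evenly into $n$ groups. For each group, require $v\cdot x\ge\rho(1+2\epsilon)\sqrt\delta$ on that group and $v\cdot x\le\rho(1+\epsilon)\sqrt\delta$ on all negative manifolds. By (A3), whp

$$\sum_\mu m(a_\mu)\le\big(1-\epsilon+2\alpha e^{-\epsilon^2\delta/2}+o_N(1)\big)N.$$

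For large $\delta$, Lemma 7 provides all $n$ vectors. Output $+1$ exactly when one of the $n$ observations exceeds $\rho(1+\epsilon)\sqrt\delta$. Since $\rho\to1$ and $\epsilon$ is arbitrary, $\alpha_{\rm ff}(n)\ge(1-o(1))\kappa/2$. ∎
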